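# A Quasi-Polynomial Algorithm and Matching Complexity Results for Causal Unit Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unit selection asks for an instantiation of unit variables $\mathbf U$ that maximizes a weighted sum of $n$ counterfactual probabilities on a structural causal model. The known structural bound for this problem is exponential in $\max(3w+3,|\mathbf U|)$, where $w$ is the constrained treewidth of the model. We give an exact algorithm that replaces $|\mathbf U|$ by $(k+1)(ck^2\log(|\mathbf U|+n))^r$, where $c$ is a constant and $k$ and $r$ measure how the components of the objective function overlap. The known bound is the case $r=0$. For bounded $w$ and bounded domains, the algorithm is quasi-polynomial whenever an associated objective graph has bounded pathwidth, for any number of components, outcomes and unit variables. We match the power $r$ by a reduction from satisfiability. We also show that pathwidth cannot be relaxed to treewidth unless NP has quasi-polynomial algorithms, although bounded treewidth suffices for a fully polynomial approximation scheme.

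**Keywords:** unit selection, structural causal models, variable elimination, treewidth

## 1. Introduction

Causal questions are commonly arranged in three levels: what is observed, what an action would bring about, and what would have happened under a different action (Pearl, 2000). The third level lets us classify objects by how they respond to a stimulus. Li and Pearl (2019) used it to pose the *unit selection problem*. A company may wish, for instance, to find the customers who would renew with an offer and leave without one.

Huang and Darwiche (2023) studied the computational side of this problem on a fully specified structural causal model (SCM). They proved it $\mathrm{NP}^{\mathrm{PP}}$-complete and solved it by variable elimination on an auxiliary *objective model*. Their main bound says that an SCM of constrained treewidth $w$ leads to width at most $\max(3w+3,|\mathbf U|)$. The term $|\mathbf U|$, which is the cost of trying every unit, disappears when the objective has one outcome variable. For other objectives, their bound does not say whether a tractable SCM yields tractable unit selection.

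Later work compiled the objective model into arithmetic circuits, with large empirical speedups (Huang and Darwiche, 2024), and treated partially specified models (Huang and Darwiche, 2026). To our knowledge, the structural bound has not been improved. The closest result outside causality is by Capelli et al. (2023), who maximize sums of products of Boolean literals in polynomial time when the incidence treewidth is bounded. Our objectives are sums of products of probabilities, and we will see that their theorem does not extend to this case under standard assumptions.

We show here that the term $|\mathbf U|$ can be made polylogarithmic for broad classes of objectives. Writing $m=|\mathbf U|+n$, the replacements are as follows.

| Objective function | Term that replaces $\lvert\mathbf U\rvert$ |
|---|---|
| has a layering of depth $r$ and width $k$ (Theorem 11) | $(k+1)(ck^2\log m)^r$ |
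| has a full objective graph of fixed pathwidth $p$ | $O((\log m)^{p+1})$ |
| has $n$ arbitrary components | $O(nw\log\lvert\mathbf U\rvert)$ |

Section 2 reviews the problem and Section 3 defines objective graphs and layerings. Section 4 gives reductions that match each row of the table in its dependence on $r$, $p$ and $nw$, respectively. Section 5 presents the algorithm, its analysis and an approximation scheme, and Section 6 concludes. Short proofs appear in the text and the others in the appendix.

## 2. Causal Objective Functions and Unit Selection

An SCM $G$ has a directed acyclic graph, an independent distribution for each root (exogenous variable), and a structural equation for each internal node (endogenous variable). Variables have at most $d\ge2$ states, equations are given as tables, and parameters are rational. The event $\mathbf y_{\mathbf x}$ says that $\mathbf Y=\mathbf y$ once the equations of $\mathbf X$ are replaced by the constants $\mathbf x$.

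The unit variables $\mathbf U$ are a subset of the roots, and a *unit* is an instantiation $\mathbf u$. We use the objective functions of Huang and Darwiche (2023):

$$L(\mathbf u)=\sum_{i=1}^n\alpha_iP_i(\mathbf u),\qquad P_i(\mathbf u)=\Pr(\mathbf y^i_{\mathbf x^i},\mathbf z^i_{\mathbf v^i}\mid\mathbf e^i,\mathbf u),\qquad \alpha_i>0,\quad\sum_i\alpha_i=1.\tag{1}$$

The outcomes $\mathbf Y^i,\mathbf Z^i$, treatments $\mathbf X^i,\mathbf V^i$ and evidence $\mathbf E^i$ of *component* $i$ are possibly empty sets of endogenous variables. A unit is *admissible* if $\Pr(\mathbf e^i,\mathbf u)>0$ for all $i$. Unit selection asks for an admissible unit that maximizes $L$, if there is one. We write $s$ for the bit length of the input and assume $|\mathbf U|\ge2$.

Eliminating a node from an undirected graph connects its neighbors and then removes it. The *width* of an elimination order is the largest number of neighbors a node has when eliminated, and the *treewidth* is the smallest width of any order. *Pathwidth* is the variant of treewidth in which the tree decomposition must be a path. Orders for an SCM refer to its moral graph, and are *$\mathbf U$-constrained* if $\mathbf U$ comes last; see Darwiche (2009).

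Throughout, we are given a $\mathbf U$-constrained order $\pi$ for $G$ of width at most $w\ge1$. The result we improve is the following.

**Theorem 1 (Huang and Darwiche, 2023).** *Unit selection can be solved by variable elimination with an order of width at most $\max(3w+3,|\mathbf U|)$. If the objective has a single outcome variable, the width is at most $3w+3$.*

## 3. Objective Graphs and Layerings

Fixing a unit splits the SCM into independent parts.

**Definition 2 (Blocks).** A *block* is a connected part of $G$ after $\mathbf U$ is removed. The *border* $\partial B$ of a block $B$ consists of the unit variables with a child in $B$. The *unit graph* has nodes $\mathbf U$ and a clique on each border. We write $\mathcal B_i$ for the blocks containing an outcome of component $i$, and call $\mathbf U_i=\bigcup_{B\in\mathcal B_i}\partial B$ its *scope*.

**Lemma 3.** *Borders have at most $w$ variables, and $\pi$ has width at most $w$ on the unit graph. In time $\mathrm{poly}(s)\,d^{3w+3}$ one can compute:*

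1. *forbidden instantiations of borders and of single unit variables, such that a unit is admissible iff it contains none of them;*
2. *tables $f_{iB}$ over $\partial B$, with entries in $[0,1]$ of $\mathrm{poly}(s)$ bits, such that $P_i(\mathbf u)=\prod_{B\in\mathcal B_i}f_{iB}(\mathbf u)$ for admissible $\mathbf u$.*

The proof is in Appendix A. What remains difficult is the overlap among scopes, which we measure next.

**Definition 4 (Layering).** Assign each component a *layer* in $\{0,\dots,r\}$. The *objective graph* $\Gamma$ extends the unit graph as follows. For a component in layer $0$, its scope is made a clique. For every other component $i$, a node $T_i$ is added and joined to its scope.

The assignment is a *layering of depth $r$ and width $k\ge1$* if it comes with:

1. an elimination order for $\Gamma$ of width at most $k$;
2. for each $T_i$, a *guard* $\mathbf S_i$ of at most $k$ other nodes, such that every $T_j\ne T_i$ connected to $T_i$ in $\Gamma-\mathbf S_i$ has a smaller layer than $T_i$.

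The *full objective graph* is the one obtained when no component is in layer $0$.

Thus a few nodes must separate each component from the others of its own or a higher layer. Scopes may be arbitrarily large, and the order for $\Gamma$ is unconstrained. The next result is proven in Appendix B.

**Proposition 5.**

- *(a) There is always a layering of depth $0$ and width $|\mathbf U|-1$. There is one of depth $0$ and width $w$ if each component has its outcomes in a single block.*
- *(b) There is always a layering of depth $1$ and width $w+n$.*
- *(c) If the full objective graph has pathwidth $p\ge1$, there is a layering of depth $p+1$ and width $2p$.*
- *(d) Fix $k$ and $r$. If a layering of depth $r$ and width $k$ exists, one of depth $r$ and width $(k+1)^2$ can be found in polynomial time.*

As an example, let a unit be an incentive policy $U_1,U_2,\dots$ over time. Period $t$ has a noise variable $R_t$, an offer $X_t$ with parent $R_t$, and a renewal $Y_t$ with parents $R_t,X_t,U_t,U_{t+1}$. Hence $w\le4$. Each component is the probability that a customer is a responder throughout some window of consecutive periods. Suppose each period lies in at least one and at most $g$ windows, of any lengths.

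The full objective graph then has pathwidth at most $g+1$. In contrast, the objective model behind Theorem 1 joins all outcomes through a mixture node. It therefore has a block whose border is all of $\mathbf U$, and its constrained treewidth is at least $|\mathbf U|$.

## 4. The Complexity of Layered Unit Selection

We first establish what an algorithm can hope to achieve. The following reductions are unconditional. They produce SCMs with binary variables, along with the stated orders, decompositions and layerings. The proof is in Appendix C.

**Theorem 6.** *Let $\psi$ be a CNF formula with $M$ variables.*

- *(a) For fixed $r\ge2$, satisfiability of $\psi$ reduces in time $2^{O(M^{1/r})}\mathrm{poly}(|\psi|)$ to unit selection with $w=2$, a layering of depth $r$ and width $5r+5$, and a full objective graph of pathwidth at most $5r+3$.*
- *(b) For all $n\ge2$ and $w\ge3$, it reduces in time $2^{O(M/(nw))}\mathrm{poly}(|\psi|,n,w)$ to unit selection with at most $n$ components and constrained width at most $w$. The hidden constants are absolute.*
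- *(c) Subset Sum on inputs of length $N$ reduces in time $2^{O(\log^2N)}$ to unit selection with $w=2$ and a full objective graph of treewidth at most $5$.*

**Corollary 7.** *The following hold for the respective classes of instances.*

- *(a) Time $2^{o((\log s)^r)}$ would decide polynomial-size CNFs in time $2^{o(M)}$. Unless $\mathrm{NP}\subseteq\bigcap_{\gamma>0}\mathrm{DTIME}(2^{N^\gamma})$, the power of $\log s$ in the exponent must be $\Omega(r)$ for depth $r$ and $\Omega(p)$ for pathwidth $p$.*
- *(b) Time $s^{o(nw)}$ would decide polynomial-size CNFs in time $O(2^{\gamma M})$ for every $\gamma>0$. The problem is W[1]-hard in $w$ when $n=2$, and in $n$ when $w=3$.*
- *(c) There is no quasi-polynomial algorithm unless every problem in NP has one.*

**Proof.** In (a) we have $\log s=O(M^{1/r})$, which gives the first claim. Time $2^{O((\log s)^{\gamma r})}$ with $\gamma r\ge1$ would solve 3-SAT in time $2^{O(M^\gamma)}$, and the assumption rules this out for some $\gamma>0$. For pathwidth, take $r=\lfloor(p-3)/5\rfloor$.

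The first claim of (b) follows by fixing $nw$ large enough. For the second, the existence of a $q$-clique in an $N$-node graph is expressed by a polynomial-size CNF with $q\lceil\log N\rceil$ variables. The reduction is polynomial once $nw\ge q$. Part (c) follows since Subset Sum is NP-hard. ∎

## 5. Unit Selection using Tangent Variables

The term $|\mathbf U|$ in Theorem 1 arises because the mixture node must be summed out before any unit variable is maximized out. We instead use one auxiliary variable per component and maximize over it, so that any elimination order can be used. These variables are real-valued, and our main task is to reduce them to few states without losing the optimum.

### 5.1 The Algorithm

Let $I$ be the set of components in positive layers. We start by moving to logarithms while keeping all arithmetic rational.

**Lemma 8.** *From the tables of Lemma 3 one can compute, in $\mathrm{poly}(s)$ time per table entry, a function*

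$$F(\mathbf u)=F_0(\mathbf u)+\sum_{i\in I}\alpha_i\,\varphi(x_i(\mathbf u)),\qquad x_i=\sum_{B\in\mathcal B_i}x_{iB},$$

*where $F_0$ is a sum of tables over cliques of unit variables in $\Gamma$, each $x_{iB}$ is a table over $\partial B$, and $\varphi$ is a strictly convex polynomial. All numbers are rational with $\mathrm{poly}(s)$ bits, and $\varphi$ has degree $\mathrm{poly}(s)$. If an admissible unit exists, every maximizer of $F$ is an optimal unit.*

**Proof.** The product of the denominators of all parameters is at most $2^s$. Hence $P_i(\mathbf u)$ is a ratio of integers at most $2^s$, and $L(\mathbf u)$ has denominator at most $2^{(n+1)s}$. Distinct values of $L$ therefore differ by at least $5\eta$, where $\eta=2^{-2(n+1)s}/5$.

Choose rationals $x_{iB}\in[-\Lambda,0]$ with $|e^{x_{iB}}-f_{iB}|\le\eta/s$, where $\Lambda=O(\log(s/\eta))$. This is also possible when $f_{iB}=0$. There are at most $s$ blocks, so $|e^{x_i}-\prod_Bf_{iB}|\le\eta$.

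Let $\varphi$ be a Taylor polynomial of $e^x$, of even degree at least $2$, with error at most $\eta$ on $[-s\Lambda,0]$. Degree $\mathrm{poly}(s)$ suffices. Then $\varphi''$ is also an even-degree Taylor polynomial of $e^x$. It is positive for $x\ge0$, and exceeds $e^x$ for $x<0$ by the Lagrange remainder. So $\varphi$ is strictly convex.

Let $F_0$ be $\sum_{i\notin I}\alpha_i\prod_Bf_{iB}$, minus $3$ for each forbidden instantiation in $\mathbf u$. Then $|F-L|\le2\eta$ on admissible units and $F<-1$ on the others. ∎

We next replace $\varphi$ by its tangents, a standard variational device (Jordan et al., 1999). View node $T_i$ as a variable with real value $t_i$, and let

$$\hat F(\mathbf u,\mathbf t)=F_0(\mathbf u)+\sum_{i\in I}\alpha_i\big[\varphi(t_i)+\varphi'(t_i)(x_i(\mathbf u)-t_i)\big].$$

Strict convexity gives

$$\hat F(\mathbf u,\mathbf t)\le F(\mathbf u),\quad\text{with equality iff }t_i=x_i(\mathbf u)\text{ for all }i\in I.\tag{2}$$

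The function $\hat F$ is a sum of factors over cliques of $\Gamma$. These are the tables of $F_0$, the unary factors $\alpha_i(\varphi(t_i)-t_i\varphi'(t_i))$, and the *coupling factors* $\alpha_i\varphi'(t_i)x_{iB}(\mathbf u)$.

We construct a finite set of states $D_i$ for each $T_i$, in increasing order of layers. Let $\mathbf A_i$ be the nodes other than $T_i$ that are connected to $T_i$ in $\Gamma-\mathbf S_i$. Every $T_j\in\mathbf A_i$ has a smaller layer, so we may restrict it to $D_j$. Let $\Phi_i$ consist of the factors that mention $\mathbf A_i$ and the coupling factors of $T_i$. These factors mention only $\mathbf A_i\cup\mathbf S_i\cup\{T_i\}$.

Let $J_i=\{i\}\cup\{j:T_j\in\mathbf S_i\}$, and fix an instantiation $\sigma$ of the unit variables in $\mathbf S_i$. At an instantiation $\mathbf a$ of $\mathbf A_i$, the factors of $\Phi_i$ add up to

$$y_0(\mathbf a)+\sum_{j\in J_i}\alpha_j\varphi'(t_j)\,y_j(\mathbf a).\tag{3}$$

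Here $y_j$ sums the tables $x_{jB}$ from the coupling factors of $T_j$ that lie in $\Phi_i$, and $y_0$ sums the remaining factors of $\Phi_i$. In particular, $y_i=x_i$. Let $Q_{i\sigma}$ be the convex hull of the vectors $y(\mathbf a)$. It has at most $k+2$ coordinates, however many components lie in $\mathbf A_i$.

**Algorithm 1** LAYERED_VE

*Input:* SCM $G$, objective $L$, order $\pi$, and a layering. *Output:* an optimal unit.

1. Compute the factors of $\hat F$ using Lemmas 3 and 8.
2. For each $i\in I$, in increasing order of layers:
   - compute the vertices of $Q_{i\sigma}$ for every $\sigma$;
   - let $D_i$ be the set of their $y_i$-coordinates.
3. Maximize $\hat F$ over $\mathbf u$ and $t_i\in D_i$ by variable elimination on $\Gamma$.
4. Return the maximizing $\mathbf u$ if it is admissible. Otherwise report that no unit is admissible.

**Lemma 9.** *If $\mathbf u^*$ maximizes $F$, then $x_i(\mathbf u^*)\in D_i$ for all $i\in I$. Hence Algorithm 1 is correct.*

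**Proof.** Let $t_j^*=x_j(\mathbf u^*)$ for all $j$, and use induction on the layer of $i$. Let $\sigma$ and $\mathbf a^*$ be the relevant parts of $(\mathbf u^*,\mathbf t^*)$. By induction $\mathbf a^*$ uses only states from the sets $D_j$, so $y(\mathbf a^*)\in Q_{i\sigma}$.

With $t_j=t_j^*$ for $j\in J_i$, expression (3) is linear in $y$. Some vertex $y(\mathbf a')$ of $Q_{i\sigma}$ maximizes it. Replace $\mathbf a^*$ by $\mathbf a'$ in $(\mathbf u^*,\mathbf t^*)$ to obtain $(\mathbf u',\mathbf t')$. Only factors in $\Phi_i$ change, so

$$\hat F(\mathbf u',\mathbf t')\ge\hat F(\mathbf u^*,\mathbf t^*)=F(\mathbf u^*)\ge F(\mathbf u').$$

Equality must therefore hold in (2) at $(\mathbf u',\mathbf t')$. Since $T_i$ was not changed, $t_i^*=t_i'=x_i(\mathbf u')=y_i(\mathbf a')\in D_i$.

It follows that Step 3 attains the value $\max F$. By (2), the unit it finds maximizes $F$, and Lemma 8 applies. ∎

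### 5.2 Bounding the Complexity of the Algorithm

We need to count and list the vertices in Step 2. Listing them is polytope propagation (Pachter and Sturmfels, 2004). Our count follows the halving argument of Gusfield (1980), which Fernández-Baca and Slutzki (1994) developed for one parameter and bounded treewidth; see Barth et al. (2022) for shortest paths in higher dimension. To handle several parameters, we control a Minkowski sum through its small subsums, an idea found in Weibel (2012).

**Lemma 10.** *Consider at most $m$ variables with at most $\delta\ge2$ states each, and factors with values in $\mathbb Q^\ell$ whose graph has a given elimination order of width $k$. Let $Q$ be the convex hull of the values taken by the sum of the factors. Then $Q$ has at most*

$$V=(6\delta^{2k+2})^{\ell h},\qquad h=1+\lfloor\log_{3/2}m\rfloor,$$

*vertices. They can be listed, each with an instantiation attaining it, in time polynomial in $V$ and the size of the factors.*

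**Proof.** Let $K=\delta^{k+1}$, and let $\mathcal P_0$ be the class of single points. Let $\mathcal P_{j+1}$ consist of the polytopes $\mathrm{conv}\bigcup_{a=1}^K(Q_a+Q_a')$ with $Q_a,Q_a'\in\mathcal P_j$, repetitions allowed.

A graph of treewidth at most $k$ has a set of at most $k+1$ nodes whose removal leaves two mutually nonadjacent parts, each with at most two thirds of the nodes (Cygan et al., 2015, Ch. 7). Conditioning on such a set shows by induction that an instance with fewer than $(3/2)^j$ variables has its polytope in $\mathcal P_j$. Thus $Q\in\mathcal P_h$.

Let $V_j$ be the largest number of vertices of a sum of $\ell$ members of $\mathcal P_j$, so $V_0=1$. Consider a sum of $\ell$ members of $\mathcal P_{j+1}$. It is built from $2\ell K$ members of $\mathcal P_j$, which we call pieces. Each of its vertices is the unique maximizer of some direction that also has a unique maximizer $v_g$ on every piece $g$. The vertex is determined by the tuple $(v_g)$ and by one index $a\le K$ for each of the $\ell$ summands.

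We now count the tuples. For a given tuple, consider the inequalities $\theta\cdot(v_g-v)\ge1$, for all pieces $g$ and all vertices $v\ne v_g$ of $g$. They are feasible, and their minimum-norm solution $\theta^\circ$ determines the tuple. By the optimality conditions, $\theta^\circ$ is a nonnegative combination of the normals of tight inequalities. By Carathéodory's theorem, $\ell$ normals suffice. Hence $\theta^\circ$ is also the minimum-norm solution of the inequalities of some $\ell$ pieces.

The tuple is therefore determined by these $\ell$ pieces and their points $v_g$. Those points are the unique decomposition of a vertex of the sum of these pieces. This gives

$$V_{j+1}\le K^\ell\binom{2\ell K}{\ell}V_j\le(6K^2)^\ell\,V_j .$$

Since $Q=Q+\{0\}+\dots+\{0\}$, it has at most $V_h\le V$ vertices.

To list them, run variable elimination with lists of points as table entries. Combine factors two at a time by Minkowski sums, and eliminate variables by unions. After each operation, discard non-vertices using linear programming. Every resulting list is the vertex set for a subset of the factors with some variables fixed, so it has at most $V$ points. Each table has at most $K\le V$ entries. ∎

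We can now state our main result.

**Theorem 11.** *There is an absolute constant $c$ with the following property. Given an SCM with a $\mathbf U$-constrained order of width $w$, an objective of the form (1), and a layering of depth $r$ and width $k$, Algorithm 1 solves unit selection exactly in time*

$$\mathrm{poly}(s)\cdot\Big(d^{\,3w+3}+d^{\,(k+1)(ck^2\log m)^r}\Big),\qquad m=|\mathbf U|+n.$$

**Proof.** Correctness is Lemma 9. Step 1 costs $\mathrm{poly}(s)(d^{3w+3}+d^{k+1})$. When $r=0$, Step 2 is empty and Step 3 costs $\mathrm{poly}(s)\,d^{k+1}$.

In general, define $\delta_0=d$ and $\delta_\rho=d^k(6\delta_{\rho-1}^{2k+2})^{(k+2)h}$. There are at most $d^k$ choices of $\sigma$, and the factors defining $Q_{i\sigma}$ live on a subgraph of $\Gamma$. Lemma 10 and induction give $|D_i|\le\delta_\rho$ for every component in layer at most $\rho$. For an absolute constant $c_0$,

$$\log\delta_\rho\le c_0k^2\log m\cdot\log\delta_{\rho-1}.$$

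Each element of $D_i$ equals $x_i(\mathbf u)$ for some $\mathbf u$. Hence all table entries and points have $\mathrm{poly}(s)$ bits, independently of the layer. Steps 2 and 3 therefore take time $\mathrm{poly}(s)\,\delta_r^{O(k+1)}$. For $r\ge1$, the hidden constant is absorbed by taking $c$ to be a large multiple of $c_0$. ∎

**Corollary 12.** *Unit selection can be solved exactly within the following times.*

- *(a) $\mathrm{poly}(s)\,d^{\max(3w+3,|\mathbf U|)}$ always, and $\mathrm{poly}(s)\,d^{3w+3}$ if each component has its outcomes in a single block.*
- *(b) $2^{O((\log s)^r)}$ for fixed $d,w,k$ and $r\ge1$, if a layering of depth $r$ and width $k$ exists.*
- *(c) $2^{O((\log s)^{p+1})}$ for fixed $d,w,p$, if the full objective graph has pathwidth $p$.*
- *(d) $\mathrm{poly}(s)\,d^{O(nw\log|\mathbf U|)}$ always. This is polynomial for fixed $d,w,n$.*

**Proof.** Parts (a)–(c) follow from Theorem 11 and Proposition 5. For (d), put every component in layer $1$. Then $F$ is a convex function of the vector $(F_0,x_1,\dots,x_n)$, so its maximum is attained at a vertex of the hull of these vectors, as in convex combinatorial optimization (Onn and Rothblum, 2004). Apply Lemma 10 to the unit graph with $\ell=n+1$, and evaluate $F$ at each vertex. ∎

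Part (a) recovers both cases of Theorem 1, up to the polynomial factor. Part (b) has the same power of $\log s$ as Theorem 6(a), and part (d) has the same product $nw$ as Theorem 6(b). Under the assumption of Corollary 7(a), the complexity at pathwidth $p$ is thus $2^{(\log s)^{\Theta(p)}}$.

By Corollary 7(c), a bound on the treewidth of $\Gamma$ cannot replace the guards. It does suffice for approximation, since a fixed grid can then serve as the sets $D_i$. An approximation scheme for classical MAP under bounded treewidth and domains was given by de Campos (2011). The following one allows any number of components and is proven in Appendix D.

**Theorem 13.** *Given an elimination order of width $k$ for an objective graph and a rational $\varepsilon\in(0,1)$, a unit with $L(\mathbf u)\ge(1-\varepsilon)\max L$ can be found in time*

$$\mathrm{poly}(s,1/\varepsilon)\cdot\Big(d^{3w+3}+\big(d+O(\varepsilon^{-1/2}\log(2n/\varepsilon))\big)^{k+1}\Big).$$

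## 6. Conclusion

We replaced the number of unit variables in the exponent of exact unit selection by a power of a logarithm, where the power is the depth to which the components are layered. Reductions from satisfiability match this power. Under standard assumptions, bounded pathwidth and bounded treewidth of the objective graph behave differently for exact optimization, while both allow efficient approximation.

These are worst-case results, and we have not evaluated the algorithm empirically. They leave the term $3w+3$ unchanged, so they bring no gain when $w$ is itself close to $|\mathbf U|$.

## Appendix A. Proof of Lemma 3

After some nodes are eliminated, two remaining nodes are adjacent iff they were joined by a path whose interior has been eliminated. Since $\mathbf U$ consists of roots, the blocks are also the connected parts of the moral graph without $\mathbf U$, and $\partial B$ is the neighborhood of $B$. Unit variables that are adjacent in the moral graph share a border. Eliminating the non-unit variables therefore leaves exactly the unit graph. The last variable of $B$ to be eliminated is adjacent to all of $\partial B$, so $|\partial B|\le w$.

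Given $\mathbf u$, the variables of a block are determined, in every world, by the exogenous variables of that block. Hence

$$\Pr(\mathbf y^i_{\mathbf x^i},\mathbf z^i_{\mathbf v^i},\mathbf e^i\mid\mathbf u)=\prod_Bg_{iB}(\mathbf u),\qquad\Pr(\mathbf e^i\mid\mathbf u)=\prod_Bh_{iB}(\mathbf u),$$

where $g_{iB}$ and $h_{iB}$ are the probabilities of the parts of these events that lie in $B$. Both depend only on $\partial B$, and they coincide if $B\notin\mathcal B_i$. Forbid the states of unit variables that have prior zero, and the instantiations where some $h_{iB}$ vanishes. Set $f_{iB}=g_{iB}/h_{iB}$, with $0/0=0$.

We compute $g_{iB}$ and $h_{iB}$ on three copies of $B$ that share their exogenous variables, following Han et al. (2022). Eliminate the copies of each variable consecutively, in the order $\pi$. By induction, every factor formed mentions only copies of a variable and of its neighbors at the time $\pi$ eliminates it. So it has at most $3(w+1)$ variables. Its entries have $\mathrm{poly}(s)$ bits, as their denominators divide the product of the denominators of the parameters. ∎

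## Appendix B. Proof of Proposition 5

(a) Put all components in layer $0$. In the single-block case each scope lies in a border, so $\Gamma$ is the unit graph.

(b) Put all components in layer $1$, eliminate the nodes $T_i$ last, and guard each by all the others.

(c) Take a path decomposition of width $p$, and let $Z_i$ be the interval of bags containing $T_i$. Let the layer of $i$ be the number of intervals in a longest chain $Z_{j_1}\subsetneq\dots\subsetneq Z_i$. These intervals share a bag, so the layer is at most $p+1$.

Guard $T_i$ by the other nodes in the first and last bags of $Z_i$. Apart from $T_i$ and its guard, every node whose interval meets $Z_i$ has its interval strictly inside $Z_i$. By induction along a path, this applies to all other nodes connected to $T_i$ in $\Gamma-\mathbf S_i$. Those that are components thus have smaller layers.

(d) Every layer-$0$ scope of the unknown layering is a clique, and so has at most $k+1$ variables. Move all components with $|\mathbf U_i|\le k+1$ to layer $0$. The resulting graph $\Gamma'$ can be constructed without knowing the layering.

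Replace each removed node $T_i$ by $\mathbf U_i$ in all guards and in all bags of a tree decomposition of $\Gamma$. This gives a tree decomposition of $\Gamma'$, and all sets have size at most $(k+1)^2$. The guards remain valid: a path in $\Gamma'$ that avoids a new guard yields a walk in $\Gamma$ that avoids the old one, by routing each new edge through its node $T_i$.

An elimination order for $\Gamma'$ can now be found by the algorithm of Bodlaender (1996). For $\rho=1,\dots,r$, assign layer $\rho$ to each unassigned $T_i$ that some $(k+1)^2$ or fewer nodes separate from all other components unassigned at the start of the round. This takes polynomial time by exhaustive search. By induction, no node receives a larger layer than it has in the unknown layering. ∎

## Appendix C. Proof of Theorem 6

Symbols introduced in this appendix are local to it. We often subtract a *large* multiple of a nonnegative penalty whose nonzero values are at least some known $\gamma>0$. This means a multiplier exceeding $2/\gamma$ times the sum of the absolute coefficients of the rest of the polynomial.

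### C.1 Three Tools

A *square system* is a function of bits

$$\Psi(z)=Q(z)+\sum_{e=1}^gK_e\lambda_e(z)^2,$$

with rational coefficients, where $Q$ is quadratic, $K_e>0$ and $\lambda_e$ is linear. Affine $\lambda_e$ are also allowed, since their constants contribute only affine terms, which we move to $Q$. A *product* is a monomial in two distinct variables. The *graph* of a polynomial has an edge for each product.

**Lemma 14.** *Maximizing $\Psi$ reduces in polynomial time to unit selection on a binary SCM with unit variables $z$, in either of two ways.*

1. *The width is $w=2$ and the unit graph has no edges. There is one component for each square and each product of $Q$, whose scope is its variables, and at most one further component for each single variable.*
2. *There are at most $g+1$ components and $w\le\max(3,\tau)$, given an order of width $\tau$ for the graph of $Q$.*

**Proof.** Scale $\Psi$ to be integer-valued. Give the unit variables uniform priors, and use no treatments or evidence.

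Let $C$ be a bit or a product of two bits, and let $\mu>0$ be rational. Add a private noise bit $R$ and an outcome $Y$. If $\mu\le1$, set $Y=\neg C\vee R$ and $\Pr(R=1)=\mu$. Otherwise set $Y=C\vee R$ and $\Pr(R=1)=1/\mu$. In both cases $\Pr(Y=1\mid z)$ is proportional to $\mu^C$. Eliminating $R$ and $Y$ has width $2$ if $C$ is a bit, and $3$ otherwise. Any product of such terms is thus a positive multiple of a single component.

For $\lambda=\sum_va_vz_v$, $A=\sum_v|a_v|$ and $0<\delta\le1/(2A)$, we have

$$\prod_v(1+\delta a_vz_v)=1+\delta\lambda+\frac{\delta^2}{2}\Big(\lambda^2-\sum_va_v^2z_v\Big)+O(\delta^3A^3).$$

So $\lambda^2$ is a positive multiple of a component plus an affine function, up to an error $O(\delta A^3)$.

For the first construction, turn the products of $Q$ into squares using $\pm2zz'=(z\pm z')^2-z-z'$. After treating all squares, an affine function remains. Up to a constant, it is a nonnegative combination of terms $z_v$ or $1-z_v$, one per variable. Each is a component whose outcome copies $z_v$.

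For the second construction, treat only the $g$ squares. What remains is a constant plus $\sum_Cb_CC$, which has the same graph as $Q$. Up to a constant, this equals $\delta'^{-1}\prod_C(1+\delta'b_CC)$ with an error $O(\delta'(\sum_C|b_C|)^2)$, for small $\delta'>0$.

Choose $\delta$ and then $\delta'$, with polynomially many bits, so that the total error is at most $1/3$. After normalizing the weights, every maximizer of $L$ maximizes $\Psi$. ∎

The second tool uses a single square to force many distant copies of several numbers to agree. Consider $\nu$ integer variables $b_v\in[0,\beta)$, written in binary. Each has a *rank* in $\{1,\dots,\ell\}$, and all ranks occur. A rank is *uniform* under an assignment if its variables have a common value. Let $\mathrm{avg}_p$ denote the average over the variables of rank $p$, and let $\mu_p=\mathrm{avg}_p\,b_v$.

**Lemma 15.** *For each $v$ and each $q<\mathrm{rank}(v)$, let $E_{vq}$ be a quadratic polynomial, possibly in further bits. Suppose that on a set $\mathcal A$ of assignments, $|E_{vq}|\le\beta^3$, and $E_{vq}=b_v\mu_q$ whenever all ranks below that of $v$ are uniform. Put $\epsilon_p=(8\ell^2\nu^2\beta^3)^{-3^p}$ and*

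$$\Pi=\Big(\sum_p\epsilon_p\mu_p\Big)^2-\sum_p\epsilon_p^2\,\mathrm{avg}_p\,b_v^2-2\sum_{q<p}\epsilon_p\epsilon_q\,\mathrm{avg}_p\,E_{vq}.$$

*Then on $\mathcal A$ we have $\Pi=0$ if all ranks are uniform, and $\Pi\le-\epsilon_\ell^2/(2\nu^2)$ otherwise.*

**Proof.** Let $\mathrm{Var}_p$ be the variance of the values of rank $p$. Expanding the square gives

$$\Pi=-\sum_p\epsilon_p^2\,\mathrm{Var}_p+2\sum_{q<p}\epsilon_p\epsilon_q(\mu_p\mu_q-\mathrm{avg}_p\,E_{vq}).$$

If all ranks are uniform, every term vanishes. Otherwise let $t$ be the smallest nonuniform rank. Integrality gives $\mathrm{Var}_t\ge1/\nu^2$. In the second sum, the terms with $p\le t$ vanish. The others have $\epsilon_p\le\epsilon_t^3$, so they total at most $2\ell^2\beta^3\epsilon_t^3\le\epsilon_t^2/(4\nu^2)$. ∎

The third tool reads an assignment one bit at a time. A *scan* of $z$ is a sum of *steps*

$$\sum_{t=1}^\tau g_t(\kappa_{t-1},\kappa_t,z_{j(t)}),$$

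where each $g_t$ is quadratic and the $\kappa_t$ are auxiliary bits. Its *value* at $z$ is its maximum over $\kappa$. Values can be added by concatenating scans with a zero step between them.

The monomial $azz'$ is the value of $-|a|(\kappa_1-z)^2+a\kappa_1z'$. So every quadratic polynomial is the value of a scan of polynomial size. For a clause with literals $l_1,\dots,l_\tau$, consider

$$-\kappa_0-(1-\kappa_\tau)-\sum_t\big[(\kappa_t-\kappa_{t-1})(1-l_t)+\kappa_{t-1}(1-\kappa_t)\big].$$

Each bracket is nonnegative. It equals $1$ if $\kappa$ rises at a false literal, and $0$ if $\kappa$ stays constant or rises at a true one. The value is therefore $0$ if the clause holds and negative otherwise. Hence $\psi$ has a scan with $O(|\psi|)$ steps whose maximum is $0$ iff $\psi$ is satisfiable.

### C.2 Part (a)

Let $\ell=\max(4,\lceil M^{1/r}\rceil)$. A *register of height $j$*, for $1\le j\le r$, is a list of $3^{r-j}\ell^j$ bits. Pad the variables of $\psi$ to a register of height $r$, and equip it with the scan of $\psi$.

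**Expanding a register.** Let $R$ have height $j\ge2$ and come with a scan. Split it into $\ell$ groups of $u=3^{r-j}\ell^{j-1}\ge\ell$ bits, and let $\beta=2^u$. Define words by taking $W_0$ empty and

$$W_p=W_{p-1}\,(+p)\,W_{p-1}\,(-p)\,W_{p-1}.$$

This recursion, with the running sum below, is inspired by the parametric shortest path constructions of Carstensen (1983) and Mulmuley and Shah (2001).

Concatenate one copy of $W_\ell$ for each step of the scan. A position $v$ with letter $\pm p$ in the copy for step $t$ has rank $p$. It receives a *child* register of $3u$ bits, which has height $j-1$ and holds:

- a $u$-bit integer $b_v$, meant as a copy of group $p$;
- a $(2u-2)$-bit integer $y_v$;
- copies of $\kappa_{t-1}$ and $\kappa_t$.

For each $p$, identify group $p$ of $R$ with one $b_v$ of rank $p$. Evaluate $g_t$ inside one child of step $t$ whose group contains $z_{j(t)}$.

Let $\mathcal A$ be defined by two linear equations for each pair of consecutive positions. The first is $y_v=y_{v-1}\pm b_v$, with the sign of the letter at $v$; it is also imposed at the first position, with $y_0=0$. The second makes the copies of $\kappa$ agree. Within step $t$ it equates the copies of $\kappa_{t-1}+2\kappa_t$, and between steps $t$ and $t+1$ it equates the copies of $\kappa_t$.

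Every assignment of $R$ and $\kappa$ extends to an assignment in $\mathcal A$ with all ranks uniform. Indeed, the signs of each rank alternate starting with $+$, so the running sums lie in $[0,\ell\beta)$, and $\ell\beta\le2^{2u-2}$.

A position $v$ with letter $\pm p$ lies between two copies of $W_{p-1}$. For $q<p$, let $v'$ and $v''$ be corresponding positions of rank $q$ in the left and right copies, and set

$$E_{vq}=\pm(y_{v''}b_{v''}-y_{v'}b_{v'}).$$

On $\mathcal A$, if the ranks below $p$ are uniform, the signed sum over a copy of $W_{p-1}$ is zero. Then $y_{v''}-y_{v'}=\pm b_v$ and $E_{vq}=b_v\mu_q$. Also $|E_{vq}|\le\beta^3$, so Lemma 15 applies.

Add a large multiple of $\Pi$ to $\sum_tg_t$. Then subtract a large multiple of the squared residuals of the equations defining $\mathcal A$. For each assignment of $R$, the maximum over the new bits equals the value of the scan.

A residual between two children has the form $\lambda-\lambda'$, with one linear form in each child. Rewrite

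$$-(\lambda-\lambda')^2=(\lambda+\lambda')^2-2\lambda^2-2\lambda'^2,$$

and call $(\lambda+\lambda')^2$ a *link*. The result consists of the leading square of $\Pi$, two links between each pair of consecutive children, and a quadratic polynomial inside each child.

**Recursion.** Convert the polynomial of each child into a scan and expand it in turn, until height $1$ is reached. A register of height $1$ has $b=3^{r-1}\ell$ bits, which we recode in unary.

Take bits $\xi_1,\dots,\xi_{2^b-1}$, and let the string $1^a0\cdots0$ represent the $a$-th assignment of the register. On these strings, any function $f$ of the register equals the affine function $f(0)+\sum_a(f(a)-f(a-1))\xi_a$. Make this substitution for the register's polynomial, and for its bits in all squares. Then subtract a large multiple of $\sum_a\xi_{a+1}(1-\xi_a)$.

We obtain a square system whose maximum is $0$ iff $\psi$ is satisfiable. The only products in its part $Q$ are the $\xi_a\xi_{a+1}$. An expansion takes time polynomial in $3^\ell$ and the size of its scan, coefficients included. As $r$ is fixed, the total time is $2^{O(\ell)}\mathrm{poly}(|\psi|)$. We apply Lemma 14(1).

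**Width and depth.** Order the final bits from left to right, so that those descending from each register form an interval. Say that a square is *attached* to $R$ if it is the leading square from the expansion of $R$, or a link between $R$ and a sibling. At most five squares are attached to each register. A square mentions only bits in the intervals of its one register or two consecutive registers.

For each bit, form a bag containing that bit, the next bit, the component for their product, the bit's own component, and the squares attached to the $r$ registers from which it descends. This is a path decomposition of the full objective graph, of width at most $5r+3$.

Put the components for products and single bits in layer $0$, which does not increase this width. Give each square the height of its registers as its layer. Guard it by all other squares attached to those registers or their ancestors, which number at most $5(r+1)$. Once the guard is removed, the square can reach only bits in the intervals of its registers and squares attached to their proper descendants. The latter have smaller layers. ∎

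### C.3 Part (b)

Let $u=\lfloor(w+1)/2\rfloor$ and $\ell=\lceil M/((n-1)u)\rceil\le1+4M/(nw)$. After padding, split the variables into $n-1$ families, each with $\ell$ groups of $u$ bits.

We use binomial trees, as in lower bounds for first-fit coloring (Gyárfás and Lehel, 1988). The root has rank $\ell$, and each node has one child of every smaller rank, for a total of $2^{\ell-1}$ nodes. For each step $t$ of the scan of $\psi$, create a fresh tree for the family containing $z_{j(t)}$. A node $v$ of rank $p$ holds a copy $b_v$ of group $p$ of that family. Step $t$ reads its bit from one node of the appropriate rank in its tree.

For each family that is used, apply Lemma 15 to all its trees together. Take $\beta=2^u$ and $E_{vq}=b_vb_{v'}$, where $v'$ is the child of $v$ of rank $q$. Add a large multiple of each resulting $\Pi$. We obtain a square system with at most $n-1$ squares and the same maximum as the scan.

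The graph of its part $Q$ has a tree decomposition with one bag for each tree node together with its parent, and one bag of three bits for each step. Its width is at most $\max(2u-1,2)\le w$. The size, including coefficients, is $2^{O(\ell)}\mathrm{poly}(|\psi|,n,w)$. Lemma 14(2) completes the proof. ∎

### C.4 Part (c)

Here we use quadratic polynomials in both bits and real variables. A *real product* is a product of two distinct real variables. The next lemma removes such products.

**Lemma 16.** *Let $t\ge1$ and $b=2^t+2$. Given rationals $a\ne0$ and $\eta>0$, there is a quadratic polynomial $H$ in real variables $y,y'$ and new variables such that:*

1. *$H$ has no real products, and its graph with the edge $yy'$ added has treewidth at most $5$;*
2. *$H\le ayy'+\eta$ everywhere;*
3. *for all integers $y,y'\in[0,2^{b-1})$, some values of the new variables give $H\ge ayy'$.*

*It can be constructed in time $2^{O(t^2)}$ times a polynomial in the lengths of $a$ and $\eta$.*

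**Proof.** Let $\sigma=y+y'$ if $a>0$, and $\sigma=y-y'+2^{b-1}$ otherwise. Then $ayy'-|a|\sigma^2/2$ has no products, and the values in condition 3 make $\sigma$ an integer in $[0,2^b)$. It therefore suffices to treat $\sigma^2$ in place of $ayy'$, with tolerance $\eta'=2\eta/|a|$.

Introduce bits $z_0,\dots,z_{b-1}$ and let $v=\sum_j2^jz_j$. If $t=1$, take $2\sigma v-v^2=\sigma^2-(\sigma-v)^2$, which has six variables.

If $t>1$, let $h=b/2$. Introduce real variables $p_1,\dots,p_h$ and $q_1,\dots,q_h$, with $p_0=q_0=0$. Set

$$\rho=\sum_{j=1}^h\big[(p_j-p_{j-1}-2^{j-1}z_{j-1})^2+(q_j-q_{j-1}-2^{j-1}z_{h+j-1})^2\big],$$

$$H_0=2\sigma v-(p_h+2^hq_h)^2-b2^bK\rho,\qquad K=2\cdot4^b/\eta'.$$

Write $p_h+2^hq_h=v+e$. By Cauchy–Schwarz, $e^2\le b2^b\rho$. Hence

$$H_0\le(2\sigma v-v^2)-2ve-Ke^2\le\sigma^2+v^2/K\le\sigma^2+\eta'/2.$$

If $\sigma$ is an integer in $[0,2^b)$, choosing $v=\sigma$ and $\rho=0$ gives $H_0=\sigma^2$. All $p_j$ and $q_j$ are then integers in $[0,2^h)$.

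The polynomial $H_0$ has $b-1$ real products. Since $h+1=2^{t-1}+2$, we can replace each one using the case $t-1$, with fresh variables and tolerance $\eta'/(2b)$. Conditions 2 and 3 follow.

Without $y$ and $y'$, the graph of $H_0$ is a path of real variables, with each bit joined to at most two consecutive ones. This has treewidth at most $2$, and hence at most $4$ with $y,y'$ included. The replacements are glued along edges, so the treewidth stays at most $5$.

Level $t$ multiplies the number of variables by $O(2^t)$. It multiplies bit lengths by a constant and adds $O(2^t)$ to them. This gives the time bound. ∎

Now take a Subset Sum instance with positive integers $a_1,\dots,a_M$ and target $a_0$. Consider

$$-\sum_{j=1}^M(y_j-y_{j-1}-a_jz_j)^2,\qquad y_0=0,\quad y_M=a_0,$$

with bits $z_j$ and real $y_1,\dots,y_{M-1}$. Its graph has treewidth at most $2$. For a yes-instance, it is $0$ at a point where the $y_j$ are integers in $[0,\sum_{j\ge1}a_j]$. For a no-instance, the residuals add up to a nonzero integer, so it is at most $-1/M$ everywhere.

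Replace each real product using Lemma 16, with $\eta=1/(2M^2)$ and a sufficiently large $t=O(\log N)$. The resulting polynomial is bounded above, and its supremum is nonnegative iff the instance is a yes-instance.

Each real variable $y$ now occurs only in a term $-Ky^2+y\lambda(z)$ with $\lambda$ affine. Boundedness forces $K>0$ unless the term vanishes identically. Maximizing over $y$ replaces the term by $\lambda(z)^2/(4K)$, which leaves a square system.

Apply Lemma 14(1). In the full objective graph, the node of each square takes the place of its real variable. The components for products subdivide edges, and those for single bits add leaves. The treewidth therefore remains at most $5$. ∎

## Appendix D. Proof of Theorem 13

Let $a_i(\mathbf u)=\alpha_iP_i(\mathbf u)$. Let $\mu$ be the largest value of any $a_i$ on an admissible unit, so $\mu\le\max L$. By Lemma 3, max-product elimination on the unit graph computes $\mu$ and finds an admissible unit if one exists. If $\mu=0$, any admissible unit is optimal.

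Otherwise let $\gamma=1/\lceil2/\sqrt\varepsilon\rceil$, and let $J$ be the least integer with $(1+\gamma)^{-J}\le\varepsilon/(4n)$. Give every $T_i$ the states

$$D=\{0\}\cup\{\mu(1+\gamma)^{-j}:0\le j\le J\},\qquad|D|=O(\varepsilon^{-1/2}\log(2n/\varepsilon)).$$

Define

$$\hat L(\mathbf u,\mathbf t)=\sum_{i\notin I}a_i(\mathbf u)+\sum_{i\in I}t_i\Big(1+\ln\frac{\alpha_i}{t_i}+\sum_{B\in\mathcal B_i}\ln f_{iB}(\mathbf u)\Big).$$

Here a term with $t_i=0$ is $0$, we take $\ln0=-\infty$, and forbidden instantiations contribute $-\infty$. This is a sum of factors over cliques of $\Gamma$. Since $1+\ln x\le x$, we have $\hat L\le L$ on admissible units.

At an optimal unit, let $t_i$ be the largest element of $D$ not exceeding $a_i$. If $t_i=0$, the loss in term $i$ is below $\varepsilon\mu/(4n)$. Otherwise $x=\ln(a_i/t_i)$ lies in $[0,\gamma]$, and the term equals

$$a_ie^{-x}(1+x)\ge a_i(1-\gamma^2)\ge a_i(1-\varepsilon/4).$$

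Hence $\max\hat L\ge(1-\varepsilon/2)\max L$. Round the finite table entries to rationals so that $\hat L$ changes by at most $\varepsilon\mu/4$, and maximize by variable elimination on $\Gamma$. Rounding loses at most a further $\varepsilon\mu/2$, so the returned unit has value at least $(1-\varepsilon)\max L$. Each table has at most $(d+|D|)^{k+1}$ entries, which gives the time bound. ∎
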